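# Scalar Storage Codes Meet Constant Wiretap Channels: Linear Repair Across Stripes

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study *i)* the linear repair of one node when a scalar $(n,k)$ maximum-distance separable (MDS) code is applied to arbitrarily many stripes that are repaired together, and *ii)* symbol-extended beamforming on a compound wiretap channel with constant gains and cooperating antennas. Linear means linear over the field of the code, so a single stripe always costs $k$ downloaded symbols. We show that combining stripes lowers this cost for every MDS code except the generalized Reed–Solomon codes. If $\binom{n-k}{2}\ge k$, almost every code over a large finite field needs only $k/2+O(\sqrt k)$ symbols per stripe. For generic real codes, the optimal cost is at most $4k/\log_2(n/k)+6$ when $n>2k$, and is $\Omega(k)$ at every fixed rate. For generic real codes with three parities and $n\ge10$ it is exactly $n-1-\sqrt{n-1}$, where the converse uses the recent proof of Nagata's conjecture. The generic upper bounds also hold, up to any $\epsilon>0$, for almost all codes over large prime fields. An exact code-to-channel identity turns the generic results into results on beamforming without artificial noise.

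## I. INTRODUCTION

Interference alignment underlies both the efficient repair of storage codes [2]–[6] and signaling over compound channels [9]–[11]. Papailiopoulos and Dimakis [1] connected the two subjects by writing both as rank minimizations. Their main example uses a symbol extension in which the channel gains change from slot to slot. On the storage side, this means that every stripe is encoded with different coefficients.

We ask what a symbol extension can do when the coefficients stay the same. For storage this is the usual situation: one scalar code is chosen and used on every stripe. All coding matrices are then multiples of the identity, and it may seem that nothing can be aligned.

Earlier work on scalar codes relies on other resources. The linear schemes of [4]–[6] split each symbol over a subfield, and are unavailable over prime fields. Con and Tamo [7] noted that linear repair of one codeword over a prime field is trivial, and constructed nonlinear schemes. Sun [8] approaches the cut-set bound for generic coefficients over large fields by aligning finite sets. For constant real channels, the time-sharing rates of [9] were exceeded by lattice alignment [10], [11]. Here we use only maps that are linear over the field of the coefficients.

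**Our contributions**: We recast joint repair as a rank minimization over matrices of linear forms, and prove the following. *i)* Combining stripes helps exactly when the code is not generalized Reed–Solomon (GRS). *ii)* About $\sqrt{2k}$ parities suffice to nearly halve the download of a typical code. *iii)* For generic real codes with three parities and $n\ge10$, the optimum is $n-1-\sqrt{n-1}$. *iv)* For generic real codes of growing dimension, the gain over naive repair becomes unbounded as the rate tends to zero, and stays bounded at every fixed rate. To our knowledge, no linear scheme below $k$ was previously known in this setting.

The proofs use several known tools. Result *i)* uses the Cauchy-matrix description of GRS codes [12], *ii)* uses the matrix factorizations of Backelin and Herzog [13], and *iii)* uses determinantal representations of singular curves [14] and Nagata's inequality [15]. In *iv)*, the idea of obtaining curves from the derivative of the volume comes from [16], [20]. The converse follows the pattern of explicit constructions of well-spread subspaces [17], [18], with matrix rank in place of support size.

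## II. JOINT REPAIR OF SCALAR MDS CODES

In this section, we write the repair of many stripes as a sum-rank minimization.

Fix a scalar $(n,k)$ MDS code over a field $\mathbb F$. Put $r=n-k$ and $N=n-1$, and assume $k,r\ge2$. Let $\mathbf h_0,\ldots,\mathbf h_N\in\mathbb F^r$ be the columns of a parity-check matrix. With $m$ stripes, node $j$ stores $\mathbf c_j\in\mathbb F^m$, and $\sum_j\mathbf h_j\otimes\mathbf c_j=0$.

Label the failed node $0$. The other nodes send $\mathbb F$-linear functions of their contents, from which the newcomer computes $\mathbf c_0$. The *overhead* is the number of downloaded symbols divided by $m$. Let $\delta$ be its infimum over all $m$ and all schemes. Naive repair gives $\delta\le k$, and the cut-set bound [2] gives $\delta\ge N/r$.

A *pencil* is a matrix $\mathbf M(\mathbf x)$ whose entries are linear forms in $\mathbf x\in\mathbb F^r$. Consider, over all $m$ and all $m\times m$ pencils, the problem

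$$\mathcal R:\qquad \inf\ \frac1m\sum_{j=1}^N\operatorname{rank}\mathbf M(\mathbf h_j)\qquad\text{s.t. }\operatorname{rank}\mathbf M(\mathbf h_0)=m .$$

*Lemma 1:* The value of $\mathcal R$ is $\delta$. It is unchanged if the pencil may have coefficients in an extension of $\mathbb F$.

A real or complex code is *generic* if it has a parity-check matrix $[\mathbf I\ \mathbf A]$ in which the entries of $\mathbf A$ are algebraically independent over $\mathbb Q$. This holds almost surely for i.i.d. continuous entries, and does not depend on the order of the nodes. Any two generic codes are conjugate under an automorphism of $\mathbb C$. They therefore share one optimal overhead at all nodes, which we denote by $\delta(n,k)$.

Over $\mathbb F_q$, *almost every* code has a property if its probability, for uniform $\mathbf A$ and fixed $n,k$, tends to one as $q\to\infty$.

*Lemma 2:* For each $\epsilon>0$, almost every $(n,k)$ code over a prime field has $\delta\le\delta(n,k)+\epsilon$ at every node.

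## III. CONSTANT COMPOUND WIRETAP CHANNEL

In this section, we show that the same pencils describe beamforming over a constant channel.

Consider $r$ transmit antennas, a single-antenna receiver with gains $\mathbf h_0\in\mathbb R^r$, and $N$ single-antenna eavesdroppers with gains $\mathbf h_1,\ldots,\mathbf h_N$. The gains are nonzero and fixed for $m$ slots. If the antennas carry independent symbols, as in [1], all receivers see the same signal space and beamforming gives no secure degrees-of-freedom (S-DoF).

We therefore let the antennas cooperate, as in [11]. Antenna $l$ sends $\mathbf V^{(l)}\mathbf s$ for a common Gaussian vector $\mathbf s$. A receiver with gains $\mathbf h$ sees $\mathbf V(\mathbf h)\mathbf s$ plus noise, where $\mathbf V(\mathbf h)=\sum_lh^{(l)}\mathbf V^{(l)}$. The S-DoF expression of [1], optimized over $m$ and the beamformers, becomes

$$\eta=\sup\ \frac1m\Big[\operatorname{rank}\mathbf V(\mathbf h_0)-\max_{j\ge1}\operatorname{rank}\mathbf V(\mathbf h_j)\Big]^+ .$$

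*Lemma 3:* For algebraically independent gains, $\eta=1-\delta(n,k)/N$, where $n=N+1$ and $k=n-r$.

The quantity $\eta$ measures beamforming alone. Artificial noise achieves one full S-DoF on this channel [11].

## IV. THE GAIN FROM COMBINING STRIPES

We first use hypersurfaces through the parity-check columns to obtain schemes over every field. We then bound the overhead of long generic codes. All proofs are in the Appendix.

### A. Constructions and Exact Values

Call a code GRS if, up to scaling, $\mathbf h_j=(\phi_1(z_j),\ldots,\phi_r(z_j))$ for a basis $\phi_1,\ldots,\phi_r$ of the binary forms of degree $r-1$ and distinct points $z_j\in\mathbb P^1(\mathbb F)$.

*Theorem 1:* A GRS code has $\delta=k$. In every other MDS code, two stripes of any node can be repaired from $2k-1$ symbols.

*Example 1*: Over $\mathbb F_{11}$, take $\mathbf h_0=(1,3,2)$ and helper columns $\mathbf e_1,\mathbf e_2,\mathbf e_3,(1,1,1),(1,2,3)$. This is a $(6,3)$ MDS code. The pencil

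$$\mathbf M(\mathbf x)=\begin{bmatrix}x_1&-x_2\\x_3&3x_2-4x_3\end{bmatrix}$$

has rank one at each helper and determinant $7$ at $\mathbf h_0$. Writing $(u,v)$ for its own two symbols, the respective helper sends $u$, $v$, $u-4v$, $u-v$, or $u-2v$. The download is five symbols instead of six.

The determinant in this example defines a conic through the helper columns. Any hypersurface can be used in its place.

*Theorem 2:* Let $t\ge2$, and let $\mathbb F$ be any field.

*i)* Suppose a form of degree $t$ vanishes at $\mathbf h_1,\ldots,\mathbf h_N$ but not at $\mathbf h_0$. Then node $0$ can be repaired from a fraction at most $1-1/t$ of each helper. For $t=2$, it suffices to use $2^r$ stripes.

*ii)* If $\mathbf h_1,\ldots,\mathbf h_N$ impose independent conditions on forms of degree $t$, then $\delta\ge N-\binom{t+r-2}{r-2}$.

*Corollary 1:* Let $\rho\le r$ satisfy $\binom\rho2\ge k$. Generic codes, and almost every code over $\mathbb F_q$, can repair every node with overhead at most $(k+\rho-1)/2$, using $2^\rho$ stripes.

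For instance, almost every $(15,10)$ code has overhead at most $7$.

*Corollary 2:* For fixed $r$, we have $n-1-\delta(n,n-r)=\Theta\big(n^{1-1/(r-1)}\big)$.

With three parities, the determinant of the pencil is the only obstruction.

*Theorem 3:* For every MDS code with $r=3$, over any field,

$$\delta=N-\sup_f\frac{\sum_{j=1}^N\operatorname{mult}_{\mathbf h_j}f}{\deg f},\tag{1}$$

where $f$ ranges over nonconstant ternary forms over $\overline{\mathbb F}$ with $f(\mathbf h_0)\ne0$.

Nagata's inequality, recently proved in [15], states that $\sum_j\operatorname{mult}_{\mathbf h_j}f<\sqrt N\deg f$ for $N\ge10$ very general points of the complex plane.

*Corollary 3:* For $n\ge10$, we have $\delta(n,n-3)=n-1-\sqrt{n-1}$.

Without [15], our proof gives this value when $n-1$ is a square, and determines it to within one otherwise. When $n-1$ is not a square the optimum is irrational, so no finite number of stripes attains it.

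*Example 2*: Time-shared zero forcing gives $\eta\ge(r-1)/N$. For generic gains, Corollary 1 and Lemma 3 give $\eta\ge1/2$ whenever $r<N<\binom{r+1}2$. With three antennas and $N\ge9$ eavesdroppers, $\eta=1/\sqrt N$ exactly, whereas time sharing gives $2/N$.

### B. Bounds for Long Codes

At low rates, the gain exceeds the factor of two in Corollary 1. The construction uses curves through the columns of the generator matrix.

*Theorem 4:* If $n>2k$, then

$$\delta(n,k)\le\frac{4k}{\log_2(n/k)}+6 .$$

At a fixed rate the cut-set bound is $O(1)$, and it can be approached when the coefficients vary between stripes [3]. With constant generic real coefficients, linear repair stays far from it.

*Theorem 5:* For each $R\in(0,1)$ there is $c(R)>0$ such that $\delta(n,k)\ge c(R)\,k$ whenever $k\ge Rn$.

Together with Corollary 1, these theorems give, for $k=\lceil Rn\rceil$ and $n\to\infty$,

$$c(R)\le\frac{\delta(n,k)}k\le\min\Big\{\frac12,\ \frac4{\log_2(1/R)}\Big\}+o(1).\tag{2}$$

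## V. CONCLUSIONS

Symbol extension reduces the linear repair overhead even when the coefficients never change, unless the code is GRS. For generic real codes we found the optimum for three parities and $n\ge10$, and its order of growth at every fixed rate. The exact constant in (2) remains open. Our proof of Theorem 4 gives no bound on the number of stripes, and we have proved Theorem 5 only in characteristic zero.

## APPENDIX

We use the following *specialization principle*. The existence of a nonzero form of given degree with given lower bounds on its multiplicities is a closed condition on the points, defined over $\mathbb Q$. If it holds for algebraically independent points, it therefore holds for all points.

**Proof of Lemma 1**: A linear scheme gives an identity $\sum_{j\ge0}\mathbf M_j\mathbf c_j=0$ with $\mathbf M_0=\mathbf I$, in which helper $j$ sends at least $\operatorname{rank}\mathbf M_j$ symbols. The stripes are independent, so the entries of $\mathbf M_0,\ldots,\mathbf M_N$ in any one position form a dual codeword. Hence $\mathbf M_j=\mathbf M(\mathbf h_j)$ for some pencil. Conversely, a feasible pencil gives such an identity, and $\mathbf M(\mathbf h_j)\mathbf c_j$ is determined by $\operatorname{rank}\mathbf M(\mathbf h_j)$ symbols.

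By the Nullstellensatz, a feasible pencil with given rank bounds over some extension also exists over a finite extension $\mathbb F'$. Replace each coefficient by its matrix of multiplication on $\mathbb F'$. This multiplies the size and all ranks by $[\mathbb F':\mathbb F]$. □

**Proof of Lemma 2**: For each node, Lemma 1 gives an $\epsilon$-optimal pencil over $\mathbb Q(\mathbf A)$. Clear its denominators. The minors that vanish do so identically, so no rank increases when $\mathbf A$ is specialized over $\mathbb F_p$. The determinant at the failed node and the minors of $\mathbf A$ are nonzero integer polynomials. By the Schwartz–Zippel lemma, they stay nonzero with probability $1-O(1/p)$. □

**Proof of Lemma 3**: Let $b=\operatorname{rank}\mathbf V(\mathbf h_0)\le m$. Some $b\times b$ subpencil is feasible for $\mathcal R$, so some eavesdropper has rank at least $b\delta/N$. Thus $\eta\le1-\delta/N$.

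Conversely, take a feasible pencil. Conjugate it by automorphisms of $\mathbb C$ that fix $\mathbf h_0$ and realize the $N$ cyclic shifts of the other columns. The direct sum of the conjugates has the same overhead and equal ranks at all eavesdroppers. It can be made real as in Lemma 1. □

**Proof of Theorem 1**: For a GRS code, $\det\mathbf M(\phi(z))$ is a nonzero binary form of degree $m(r-1)$. Its order at $z_j$ is at least the corank of $\mathbf M(\mathbf h_j)$. Hence $\delta\ge N-(r-1)=k$.

For a general MDS code, choose a parity-check matrix $[\mathbf I\ \mathbf A]$ with $\mathbf h_0$ a column of $\mathbf A$. All entries $a_{lj}$ are nonzero. Let $\mathbf B=(1/a_{lj})$.

Suppose $\operatorname{rank}\mathbf B\le2$. Write $1/a_{lj}=\lambda_l(z_j)$ with binary linear forms $\lambda_l$. These are pairwise nonproportional by the MDS property, so the forms $\phi_l=\prod_{i\ne l}\lambda_i$ are a basis. Up to scaling, $\phi$ maps the $z_j$ to the columns of $\mathbf A$ and the zero of $\lambda_l$ to $\mathbf e_l$. The code is GRS.

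Otherwise $\mathbf B$ has an invertible $3\times3$ submatrix that uses the column of $\mathbf h_0$. Say it lies in the first three rows. Choose $b_1,b_2,b_3$ so that $\sum_{l\le3}b_l/x_l$ vanishes at the other two selected columns of $\mathbf A$ but not at $\mathbf h_0$. The pencil

$$\begin{bmatrix}x_1&-b_1x_2\\x_3&b_2x_3+b_3x_2\end{bmatrix}$$

has determinant $x_1x_2x_3\sum_lb_l/x_l$, so it is feasible. It has rank at most one at those two columns and at $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and vanishes at the other $\mathbf e_l$. The download is at most $5+2(k-3)$. □

**Proof of Theorem 2**: *i)* Following [13], we construct a pencil with $\mathbf M^t=f\mathbf I$, where $f$ is the given form. Let $\omega\in\overline{\mathbb F}$ be a root of the $t$th cyclotomic polynomial, and put $\mathbf Z=\operatorname{diag}(1,\omega,\ldots,\omega^{t-1})$. For linear forms $\lambda_1,\ldots,\lambda_t$, let $\mathbf T$ be the cyclic shift with these weights. Then $\mathbf T^t=\lambda_1\cdots\lambda_t\mathbf I$ and $\mathbf Z\mathbf T=\omega\mathbf T\mathbf Z$.

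The Gaussian binomial coefficients $\binom ti_\omega$ vanish for $0<i<t$. Therefore $\mathbf M^t=g\mathbf I$ implies

$$(\mathbf M\otimes\mathbf Z+\mathbf I\otimes\mathbf T)^t=(g+\lambda_1\cdots\lambda_t)\mathbf I .$$

Start from the $1\times1$ zero pencil and add the terms of $f$ one at a time. The result is invertible at $\mathbf h_0$. At each helper its $t$th power is zero, so its corank is at least $m/t$. Lemma 1 converts it to a pencil over $\mathbb F$. For $t=2$ we have $\omega=-1$, and $f=\sum_lx_l\lambda_l$ has $r$ terms, giving $m=2^r$.

*ii)* Let $S_t$ be the space of forms of degree $t$. Evaluation maps $S_t^m$ onto $\bigoplus_j\operatorname{coker}\mathbf M(\mathbf h_j)$. Its kernel contains $\mathbf M S_{t-1}^m$, which has dimension $m\dim S_{t-1}$ because $\det\mathbf M\neq0$. The coranks therefore sum to at most $m(\dim S_t-\dim S_{t-1})=m\binom{t+r-2}{r-2}$. □

**Proof of Corollaries 1 and 2**: Put the failed node among the columns of $\mathbf A$ and keep $\rho$ parity checks. These involve $k+\rho-1$ helpers. The $\binom\rho2\times k$ matrix $(a_{lj}a_{l'j})_{l<l'}$ has rank $k$ when the columns are distinct vectors $\mathbf e_l+\mathbf e_{l'}$. It therefore has rank $k$ generically, and with probability at least $1-2k/q$ over $\mathbb F_q$. In that case a quadric with no square terms vanishes at all helpers but not at $\mathbf h_0$, and Theorem 2 applies. The uniform distribution on MDS codes is invariant under permutations of the nodes, so a union bound covers all nodes.

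For Corollary 2, take the least $t$ with $\binom{t+r-1}{r-1}\ge n$. Then $t=\Theta(n^{1/(r-1)})$, and the $n$ generic columns impose independent conditions. Theorem 2 gives $N/t\le N-\delta\le\binom{t+r-2}{r-2}$. □

**Proof of Theorem 3**: The multiplicity of $\det\mathbf M$ at a point is at least the corank of $\mathbf M$ there. This proves "$\ge$" in (1).

For the other direction, we may work over $\overline{\mathbb F}$ and take $f$ irreducible, of degree $m$. Choose coordinates with $\mathbf h_0=(1,0,0)$. Let $C$ be the normalization of $\{f=0\}$, of genus $g$. The map $\pi=(x_2:x_3):C\to\mathbb P^1$ is finite of degree $m$.

Choose a line bundle $\mathcal L$ of degree $g-1$ with no sections. It has no cohomology, so $\pi_*\mathcal L\cong\mathcal O(-1)^m$. Multiplication by $x_1$ maps $\pi_*\mathcal L$ to $(\pi_*\mathcal L)(1)$, and is thus a matrix $x_2\mathbf B_2+x_3\mathbf B_3$. The pencil $\mathbf M=x_1\mathbf I-x_2\mathbf B_2-x_3\mathbf B_3$ is feasible.

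The cokernel of $\mathbf M(\mathbf h_j)$ is the restriction of $\mathcal L$ to the scheme-theoretic fiber of $C\to\mathbb P^2$ over $\mathbf h_j$. The length of this fiber is the sum of the multiplicities of the branches at $\mathbf h_j$, which is $\operatorname{mult}_{\mathbf h_j}f$. □

**Proof of Corollary 3**: Choose a parity-check matrix with algebraically independent entries. If $\binom{b+2}2>N\binom{e+1}2$, some form of degree $b$ has multiplicity at least $e$ at all helpers. It can be chosen over $\mathbb Q(\mathbf h_1,\ldots,\mathbf h_N)$, so it does not vanish at $\mathbf h_0$. Letting $e\to\infty$ shows that the supremum in (1) is at least $\sqrt N$.

Specialize the helpers to points of a smooth curve of degree $\lceil\sqrt N\rceil$. Bézout's theorem, applied to each other irreducible factor of $f$, bounds the supremum by $\lceil\sqrt N\rceil$. This settles square $N$. For $N\ge10$, specialization and [15] bound it by $\sqrt N$. □

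For the last two proofs, take a generator matrix with columns $(1,\mathbf 0)$ at node $0$ and $(y_j,\mathbf x_j)$ at helper $j$. Here $\mathbf x_j\in\mathbb C^{k-1}$, and all helper entries are algebraically independent. A repair scheme is then a tuple of $m\times m$ matrices with

$$\sum_{j=1}^N\mathbf x_j\otimes\mathbf M_j=0,\qquad\sum_{j=1}^Ny_j\mathbf M_j=\mathbf I .\tag{3}$$

**Proof of Theorem 4**: We may assume $k\ge4$. Put

$$d=k-2,\quad s=\lceil\log_2(n/k)\rceil-1,\quad t=\Big\lceil\frac{k-1}{s+1}\Big\rceil,\quad\theta=\frac1{2t+1}.$$

Then $t2^s\le N$ and $d/N<1/2$. It suffices to prove $\delta(n,k)\le2/\theta=4t+2$. We encode (3) in a rank-two bundle, find a curve on which it is semistable, and read off a scheme on that curve.

*Step 1: multiplicities.* Let $f$ be a form of degree $b\ge1$ on $\mathbb P^d$ whose average multiplicity at the $\mathbf x_j$ is $b-e$. We claim

$$e\ge b/(2t),\qquad e\ge1-d/N.\tag{4}$$

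Multiplicity at least $b-i$ at $\mathbf x$ means $\partial_{\mathbf x}^{i+1}f=0$. Any $d+1$ of the $\mathbf x_j$ span, so at most $d$ of them have multiplicity $b$. This gives the second inequality.

For the first, multiply the conjugates of $f$ under the cyclic shifts of the points. This preserves $e/b$ and makes the multiplicities equal, so we may assume $\partial_{\mathbf x_j}^{e+1}f=0$ for all $j$. Split the $k-1$ coordinates into $t$ blocks of size at most $s+1$. Specialize the points so that they include, for every block, all vectors supported on it of the form $(1,\mathbf u)$ with $\mathbf u$ binary. This needs at most $t2^s$ points.

A nonzero multihomogeneous component of the specialized form satisfies the same equations. Let $b'$ be its degree in one block, and fix the other blocks at general values. We obtain a nonzero polynomial of degree at most $b'$ with multiplicity at least $b'-e$ on a binary cube. The multiplicity Schwartz–Zippel lemma [19] gives $2(b'-e)\le b'$. Summing over the blocks gives $b\le2te$.

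*Step 2: the bundle.* Let $X$ be the blow-up of $\mathbb P^d$ at the $\mathbf x_j$, with hyperplane class $H$ and exceptional divisor $E=\sum E_j$. Define a linear functional on divisor classes by $\gamma(H)=1-\theta$ and $\gamma(E_j)=1/N$. By (4), the strict transform $B$ of a hypersurface satisfies

$$\gamma(B)=e-b\theta\ge\theta e\ge\theta\max\{b/(2t),\ 1-d/N\}.\tag{5}$$

The coefficients of $B$ are at most $b$ in absolute value. Hence $\gamma$ is bounded below by a positive multiple of the norm on effective classes. The set $\Gamma$ of pseudoeffective classes with $\gamma=1$ is therefore compact.

Trivialize $\mathcal O(H)$ on $E_j$ so that a linear form $a$ restricts to $a(\mathbf x_j)$. Define the rank-two bundle

$$\mathcal E=\ker\big(\mathcal O(H)\oplus\mathcal O\to\mathcal O_E\big),\qquad(a,v)\mapsto a+y_jv\ \text{ on }E_j.\tag{6}$$

It is an extension of $\mathcal O$ by $\mathcal O(H-E)$, so $\gamma(c_1\mathcal E)=-\theta$. We claim that every line bundle $\mathcal L$ with a nonzero map to $\mathcal E$ satisfies

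$$\gamma(\mathcal L)\le-\theta(1-d/N).\tag{7}$$

If the map factors through $\mathcal O(H-E)$, then $\gamma(\mathcal L)\le-\theta$. Otherwise $\mathcal L=\mathcal O(-B)$ with $B$ effective. If $B$ has a nonexceptional component, (5) applies. If not, the map is $(a,1)$ away from $B$, for some linear form $a$, and $a(\mathbf x_j)+y_j=0$ whenever $E_j\not\subset B$. A nonzero codeword has at most $k-1$ zeros, so $\gamma(B)\ge(N-k+1)/N>\theta$. This proves (7).

*Step 3: the curve.* Choose $L\in\Gamma$ of maximal volume. It is big, and the volume is continuously differentiable on the big cone [20]. By Lagrange multipliers and homogeneity, uniformly for $D\in\Gamma$,

$$\operatorname{vol}(L\pm\tau D)=\operatorname{vol}(L)(1\pm d\tau)+o(\tau).$$

Fujita approximation [21, §11.4] gives a smooth birational model $\pi:X'\to X$ and an ample $\mathbb Q$-divisor $A$ such that $\pi^*L-A$ is pseudoeffective and $A^d$ is arbitrarily close to $\operatorname{vol}(L)$. Let $D$ be nef on any smooth birational model over $X'$, and write $\pi_*$ for pushforward to $X$. Then

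$$A^d\pm d\tau A^{d-1}D\le\operatorname{vol}(A\pm\tau D)\le\operatorname{vol}(L\pm\tau\pi_*D).$$

The first inequality is the binomial expansion for the plus sign and Siu's inequality [21, §2.2] for the minus sign. The second holds because pushforward does not decrease volume.

Put $\gamma'(D)=A^{d-1}D/\operatorname{vol}(L)$. Given $\epsilon>0$, choose first $\tau$ and then $A$. The two displays give, for all such nef $D$,

$$|\gamma'(D)-\gamma(\pi_*D)|\le\epsilon\,\gamma(\pi_*D).\tag{8}$$

In particular, $\gamma'=\gamma+O(\epsilon)$ on each fixed class from $X$.

Fix an ample $\Lambda$ on $X$ with $\mathcal E\otimes\Lambda$ globally generated. A rank-one torsion-free quotient of $\pi^*\mathcal E$ becomes, on a higher model, a line bundle quotient $Q$ of the same $A$-degree. The class $Q+\Lambda$ is nef. The kernel pushes forward to a line bundle that maps into $\mathcal E$ outside codimension two, and hence everywhere. Thus (7) gives $\gamma(\pi_*Q)\ge-\theta d/N$. Applying (8) to $Q+\Lambda$ and to $\Lambda$ gives

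$$\gamma'(Q)\ge-\theta d/N-2\epsilon\gamma(\Lambda).$$

The slope of $\pi^*\mathcal E$ is $-\theta/2+O(\epsilon)$. Since $d/N<1/2$, this bundle is $A$-semistable for small $\epsilon$. By the Mehta–Ramanathan theorem [22], it remains semistable on a general complete intersection curve $C$ of sufficiently high multiples of $A$.

*Step 4: the scheme.* Faltings [23] proved that a semistable bundle on a smooth projective curve has no cohomology after tensoring with a suitable nonzero vector bundle. Let $\mathcal G$, of rank $w$, be such a bundle for $\mathcal E|_C$, and put $Z_j=E_j|_C$. By (6), both $\mathcal G$ and $\mathcal G(H)$ have $H^1=0$, and

$$H^0(\mathcal G(H))\oplus H^0(\mathcal G)\longrightarrow\bigoplus_jH^0(\mathcal G|_{Z_j})$$

is an isomorphism. With $m=h^0(\mathcal G)$, comparing dimensions gives $2m=w\,(E-H)\cdot C>0$.

Let $\Phi$ be the inverse map followed by projection to $H^0(\mathcal G)$, and set $\mathbf M_jv=\Phi(v|_{Z_j})$. Applying $\Phi$ to the images of $(av,0)$, for linear forms $a$, and of $(0,v)$ gives the two equations in (3). Since $\operatorname{rank}\mathbf M_j\le w\,E_j\cdot C$, the overhead is at most

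$$\frac{2\,E\cdot C}{(E-H)\cdot C}=\frac2\theta+O(\epsilon).$$

Let $\epsilon\to0$. □

**Proof of Theorem 5**: We show that a lower bound for any one linear system also holds for the generic system. We then build a good system in three stages.

For a tuple $\mathbf M=(\mathbf M_j)$ of complex matrices of equal size, the *noncommutative rank* is

$$\nu(\mathbf M)=\min\{\dim A+\dim B:\ \mathbf M_jB^\perp\subseteq A\text{ for all }j\}.$$

An $m\times m$ tuple is *full* if $\nu=m$. We use two known facts. Every tuple has a full $\nu\times\nu$ subtuple, obtained by selecting rows and columns, because $\nu$ is the rank over the free skew field [24]. A square tuple is full exactly when its $SL_m\times SL_m$ orbit closure avoids zero [25].

For a system $\sum_{j=1}^N\mathbf x_j\otimes\mathbf M_j=0$ with $\mathbf x_j\in\mathbb C^a$, let $\kappa$ be the infimum of $\frac1m\sum\operatorname{rank}\mathbf M_j$ over its full solutions. Every solution then satisfies $\nu(\mathbf M)\le\kappa^{-1}\sum\operatorname{rank}\mathbf M_j$. Write $\kappa(a,N)$ for the value at algebraically independent coefficients. By (3), $\delta(n,k)\ge\kappa(k-1,N)$.

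*Step 1: specialization and a square-root bound.* Measure tuples by the sum of the trace norms $\|\mathbf M_j\|_1$. Call a tuple *minimal* if this sum is $m$ and cannot be decreased in its orbit. Minimal tuples are full. Minimizing over an orbit closure and rescaling turns any full solution into a minimal one, with no larger ranks.

Minimal tuples of size $m$ form a compact set, and generic systems are dense and conjugate to each other. Taking limits shows that $\kappa(a,N)$ is at least the value $\kappa$ of every system with $a$ equations and $N$ unknowns. Also, $\kappa(a,N)$ is nondecreasing in $a$ and nonincreasing in $N$.

For a minimal solution, write $\mathbf M_j=u_jv_j^*$ with $\|u_j\|_F^2=\|v_j\|_F^2=\|\mathbf M_j\|_1$. Put $S=\sum u_ju_j^*$, so $\operatorname{tr}S=m$. Minimality and Cauchy–Schwarz give $\operatorname{tr}(PSP^*)\ge m$ for all $P\in SL_m$, which forces $S=I$. Likewise $\sum v_jv_j^*=I$.

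Suppose the $\mathbf x_j$ are unit vectors whose pairwise inner products are at most $\lambda$ in modulus. From $\sum_j\langle\mathbf x_i,\mathbf x_j\rangle\mathbf M_j=0$ we get

$$\sum_i\|\mathbf M_i\|_F^2\le\lambda\sum_{i,j}\|u_i^*u_j\|_F\|v_j^*v_i\|_F\le\lambda m .$$

Hence $m^2=(\sum\|\mathbf M_i\|_1)^2\le\lambda m\sum\operatorname{rank}\mathbf M_i$. Normalized random sign vectors achieve $\lambda=2\sqrt{(\ln N)/a}$ with positive probability. Therefore

$$\kappa(a,N)\ge\tfrac12\sqrt{a/\ln N}.\tag{9}$$

*Step 2: projections.* To bound $\kappa$ from below, it suffices to treat a full solution whose ratio $K=D/m$, where $D=\sum\operatorname{rank}\mathbf M_j$, is least among full solutions of size at most $m$. Let $U_j$ and $V_j$ be the ranges of $\mathbf M_j$ and $\mathbf M_j^*$.

Passing to the quotient by a subspace $W$ lowers $\nu$ by at most $\dim W$ and lowers $D$ by $\sum\dim(U_j\cap W)$. By the choice of $K$,

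$$\sum_j\dim(U_j\cap W)\le K\dim W\quad\text{for every }W.$$

The same holds for the $V_j$. This is semistability of the two configurations of subspaces. By the Kempf–Ness theorem (see [26]), a change of basis makes the sum of the orthogonal projections of such a configuration arbitrarily close to $KI$. Change bases on both sides, and let $P_j$ be the projection of $\mathbb C^{2m}$ onto $U_j\oplus V_j$. Then

$$\sum_jP_j\preceq2KI,\qquad\sum_j\operatorname{tr}P_j=2D.\tag{10}$$

Suppose the unknowns are partitioned into blocks $T$, and the system contains on each block a subsystem with $\kappa\ge K_0$. Let $A_T,B_T$ attain the noncommutative rank of block $T$, and let $Q_T$ project onto $A_T\oplus B_T$. For $j\in T$, the space $\mathbf M_jB_T^\perp$ lies in $U_j\cap A_T$ and has dimension $\operatorname{rank}\mathbf M_j-\dim(V_j\cap B_T)$. Consequently,

$$\sum_T\sum_{j\in T}\operatorname{tr}(P_jQ_T)\ge D,\qquad\sum_T\operatorname{tr}Q_T\le D/K_0.\tag{11}$$

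*Step 3: beyond the square root.* We claim that for large powers of two $\Delta$,

$$\kappa(\lfloor\Delta^{0.96}\rfloor,\Delta)\ge\Delta^{2/3}.\tag{12}$$

The quantum-proof extractor of [27, Cor. 5.4] provides $\Delta^{o(1)}$ maps $F_y:[\Delta]\to[J]$, with $\Delta^{0.4}/2\le J\le\Delta^{0.4}$, having the following property. Let $\rho_j\succeq0$ have total trace one, and suppose $\rho_j\preceq\Delta^{-0.45}\sigma$ for some $\sigma\succeq0$ of trace one. Then, for all projections $Q_{y,z}$ and uniform $y,z$,

$$\mathbb E_y\sum_j\operatorname{tr}(\rho_jQ_{y,F_y(j)})\le\frac14+\mathbb E_{y,z}\sum_j\operatorname{tr}(\rho_jQ_{y,z}).$$

Impose $\lceil\Delta^{0.95}\rceil$ generic equations on all $\Delta$ unknowns, and $\lceil\Delta^{0.55}\rceil$ generic equations on each fiber of each $F_y$. This makes at most $\Delta^{0.96}$ equations. By (9), we have $K\ge\Delta^{0.45}$, and (11) holds for each $y$ with $K_0=\Delta^{0.27}$.

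Take $\rho_j=P_j/(2D)$ and $\sigma=I/(2m)$. Then (10) and (11) give $\frac12\le\frac14+K/(JK_0)$. Thus $K\ge\Delta^{0.67}/8$, which proves (12).

*Step 4: a linear bound.* Fix a large power of two $\Delta$ with $3\Delta^{-0.04}<R$. For all large $v$, there are three partitions of $[\Delta]\times[v]$ into $v$ blocks of size $\Delta$ such that each matrix of pairwise intersection sizes has second singular value at most $3\sqrt\Delta$. To obtain them, take blocks $\{(i,\sigma_i(z)):i\in[\Delta]\}$, with independent uniform permutations $\sigma_i$ for each partition. Each intersection matrix is a sum of $\Delta$ independent uniform permutation matrices. By [28], its norm on the complement of the constants tends to $2\sqrt{\Delta-1}$ in probability.

Impose the system of (12) on every block, so $K_0=\Delta^{2/3}$. Let $S_T=\sum_{j\in T}P_j$, and let $\Pi_T$ be its spectral projection for eigenvalues at least $K_0/5$. Then

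$$\Pi_T\preceq5S_T/K_0,\qquad S_T\preceq S_T\Pi_T+(K_0/5)I .$$

With (10) and (11), this gives for each partition

$$\sum_T\Pi_T\preceq\frac{10K}{K_0}I,\qquad\sum_T\operatorname{tr}\Pi_T\le\frac{10D}{K_0},\qquad\sum_T\operatorname{tr}(S_T\Pi_T)\ge\frac45D.\tag{13}$$

Let $\Pi_{j,1},\Pi_{j,2},\Pi_{j,3}$ belong to the three blocks containing $j$, and let $Y_j$ be their sum. Since $Y_j^2-Y_j\succeq Y_j-I$,

$$\sum_j\sum_{a\ne b}\operatorname{tr}(P_j\Pi_{j,a}\Pi_{j,b})\ge\frac{12}5D-2D=\frac25D .$$

By Cauchy–Schwarz, $\sum_j\sum_{a\ne b}\operatorname{tr}(\Pi_{j,a}\Pi_{j,b})\ge D/75$. Some pair $a\ne b$ therefore contributes at least $D/450$. Split the intersection matrix of this pair into its constant part and the remainder. Using (13),

$$\frac D{450}\le\frac\Delta v\cdot\frac{100KD}{K_0^2}+3\sqrt\Delta\cdot\frac{10D}{K_0}=\Big(\frac{100K}{v\Delta^{1/3}}+\frac{30}{\Delta^{1/6}}\Big)D .$$

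For large $\Delta$ this forces $K\ge v$.

Finally, take $v=\lceil N/\Delta\rceil$. For large $n$ the system has at most $3v\Delta^{0.96}\le k-1$ equations. Hence $\delta(n,k)\ge\kappa(k-1,\Delta v)\ge v\ge k/\Delta$. The finitely many remaining $n$ are covered by $\delta\ge1$. □
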